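# EXACT NONLINEAR MANIFOLD RECOVERY BY THE ROBUST AUTOENCODER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Robust AutoEncoder is the part of the RVFR defense for vertical federated learning that learns clean features from poisoned data. It is designed for nonlinear feature manifolds, but its exact recovery guarantee covers only linear networks. We prove exact recovery for nonlinear networks of any depth, with the same objective and regularization parameter. The result applies to bi-Lipschitz decoders, such as networks with orthonormal weights, biases and leaky ReLU activations. It covers every manifold the architecture can represent, outside a subfamily of lower dimension. If the clean samples are spread over the manifold, every global minimizer recovers it exactly, although a constant fraction of the samples is replaced by arbitrary vectors. For analytic activations and increasing widths, this holds for almost all true weights. The exceptional subfamily cannot be dropped. We also give an explicit recovery condition that is stable under noise and contains the linear guarantee.

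## 1 INTRODUCTION

In vertical federated learning (VFL), a server concatenates the embeddings that several agents compute for each training instance. A malicious agent can plant a backdoor by altering the embeddings of a few instances. The RVFR framework (Anonymous) counters this by training a Robust AutoEncoder on the poisoned embeddings. It then uses the learned feature manifold to purify training and test features.

The purification guarantees of RVFR assume that the AutoEncoder has captured the true manifold. Theorem 2 of that paper proves this for linear networks, by identifying the training problem with the convex program of Xu et al. (2012). Nonlinear networks have no such convex counterpart, and the paper leaves their analysis as a challenge. The difficulty is that a nonlinear decoder can lower its objective by bending toward a distant outlier, or by distorting the manifold to shorten the latent codes. We therefore ask: *Can a nonlinear Robust AutoEncoder recover the feature manifold exactly under a constant fraction of arbitrary outliers? If so, which manifolds does it recover?*

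**Technical Contributions:**

- We give an explicit condition for exact and stable recovery by nonlinear decoders. For linear decoders it is weaker than the condition in RVFR (Theorem 2).
- Our main result shows that a constant fraction of outliers is tolerated for all representable manifolds outside a lower-dimensional subfamily (Theorem 3). It needs neither smooth activations nor identifiable weights.
- For analytic activations and increasing widths, the exceptional weights have measure zero (Theorem 4).
- We show that exceptional manifolds exist, and that our range for the regularization parameter has the right dependence on the numbers of samples and outliers (Theorem 5).

## 2 RELATED WORK

**Robust recovery of linear subspaces.** Exact recovery from outliers has been studied by Xu et al. (2012), Hardt & Moitra (2013), Maunu & Lerman (2019) and Lerman & Zhang (2026), among others. Zhu et al. (2026) prove exact detection of poisoned VFL embeddings under a low-rank model. In all these results the clean data have linear structure.

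**Robust learning of nonlinear manifolds.** Zhou & Paffenroth (2017) and Li et al. (2023) propose robust autoencoders and evaluate them empirically. Lai et al. (2020) motivate a robust latent layer by linear theory. Lyu et al. (2019) remove entrywise corruptions approximately, using tangent spaces. CoPur (Liu et al., 2022) certifies purification when an AutoEncoder that fits the manifold is already available. We know of no earlier theorem in which a nonlinear autoencoder recovers its manifold exactly from adversarial outliers.

**Ideas we build on.** Lemma 1 extends the link between the latent penalty and the nuclear norm found in RVFR. Lemma 2 adapts the bound that Xu et al. (2012) obtain on right singular vectors at outlier columns. Lemma 5 establishes a weak sharp minimum in the sense of Burke & Ferris (1993). Deriving generic properties of optimization problems from a Sard theorem follows Ioffe (2007) and Drusvyatskiy et al. (2016).

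## 3 PRELIMINARIES

**Robust AutoEncoder.** Let $H=[h_1,\dots,h_n]\in\mathbb R^{d\times n}$, and let $\|\cdot\|_{2,1}$ be the sum of the Euclidean norms of the rows. Maps act on matrices column by column. With encoder $\mathcal E_\psi$, decoder $D_\phi$ and $\lambda>0$, the training problem of RVFR (its Eq. 7) is

$$\min_{L,E,\phi,\psi}\ \|\mathcal E_\psi(L)\|_{2,1}+\lambda\|E^T\|_{2,1}\quad\text{s.t.}\quad H=L+E,\quad L=D_\phi(\mathcal E_\psi(L)).\tag{1}$$

For a global minimizer, we write $\hat\phi$ for the decoder parameter and $\hat l_j$ for the columns of $L$.

If a matrix has thin SVD $U\Sigma V^T$, the *leverage* of its $j$-th column is the squared norm of the $j$-th row of $V$. A rank-$r$ matrix with $m$ columns has *incoherence* $\mu$ if all leverages are at most $\mu r/m$.

**Theorem 1.** (Linear recovery; RVFR, Theorem 2) Let the AutoEncoder be linear and bias-free, with orthonormal weights and latent dimension $r$. Suppose $(1-\beta)n$ columns of $H$ form a matrix of rank $r$ and incoherence $\mu$. If $\frac{\beta}{1-\beta}\le\frac{9}{121\mu r}$ and $\lambda=\frac{3}{7\sqrt{\beta n}}$, then the global optimum of (1) recovers the span of these columns.

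**Definable sets.** "Definable" refers to a fixed o-minimal expansion of the real field. The structure $\mathbb R_{\mathrm{an},\exp}$ suffices for networks built from piecewise polynomials, exponentials and logarithms. We use three groups of known facts.

- **(F1)** (van den Dries, 1998, Chapters 3, 4, 6, 7.) A definable set is a finite disjoint union of cells, each definably homeomorphic to some $\mathbb R^q$. Its dimension is the largest such $q$. Definable maps do not raise dimension, and dimension adds over fibers of constant dimension. For nonempty $A$, $\dim(\overline A\setminus A)<\dim A$. A definable map on an open set is $C^1$ off a relatively closed subset of smaller dimension. Definable families of nonempty sets have definable selections.
- **(F2)** (van den Dries, 1998, Chapter 10, Theorem 2.15; the semialgebraic case is due to Brumfiel.) The classes of a closed definable equivalence relation on a compact definable set are the fibers of a continuous definable map onto a definable set.
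- **(F3)** (Ioffe, 2007, Theorem 1.) Let $F$ be a set-valued map from a Euclidean space to $\mathbb R^q$ with closed definable graph. All $t$ outside a definable set of dimension less than $q$ are regular values. For such $t$ and each $\phi_0\in F^{-1}(t)$, there is $c$ with $\operatorname{dist}(\phi,F^{-1}(t))\le c\operatorname{dist}(t,F(\phi))$ for all $\phi$ near $\phi_0$.

## 4 ROBUST FEATURE MANIFOLD RECOVERY

### 4.1 Threat Model

The clean features $x_1,\dots,x_n$ lie on an unknown manifold $M^*\subset\mathbb R^d$, which is the range of some decoder in the server's class. After seeing all the data, the attacker chooses at most $\beta n$ columns of $H$ and sets them arbitrarily. Every other column is $h_j=x_j+\eta_j$ with $\|\eta_j\|\le\varepsilon$. The noiseless case is $\varepsilon=0$.

### 4.2 The AutoEncoder Class

**Definition 1.** (Admissible AutoEncoder) Let $1\le r<d$, and let $\Phi$ be a nonempty compact set of parameter vectors. An AutoEncoder with decoders $D_\phi:\mathbb R^r\to\mathbb R^d$, $\phi\in\Phi$, is *admissible* if the following hold.

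- **(A1)** There are constants $\Lambda\ge1$ and $K$ such that, for all $z,z',\phi,\phi'$,
$$\Lambda^{-1}\|z-z'\|\le\|D_\phi(z)-D_\phi(z')\|\le\|z-z'\|,$$
$$\|D_\phi(z)-D_{\phi'}(z)\|\le K(1+\|z\|)\|\phi-\phi'\|.$$
- **(A2)** For every $\phi$ and orthogonal $Q$, the map $z\mapsto D_\phi(Qz)$ is a decoder. Every decoder can be paired with an encoder satisfying $\mathcal E_\psi\circ D_\phi=\mathrm{Id}$.
- **(A3)** The set $\Phi$ and the map $(\phi,z)\mapsto D_\phi(z)$ are definable.

The main example is

$$D_\phi(z)=W_{J+1}\,\sigma_J\big(W_J\cdots\sigma_1(W_1z+b_1)\cdots+b_J\big).\tag{2}$$

Each $W_i$ ranges over all matrices of its size with orthonormal columns. The biases are absent or range over fixed closed balls of positive radius. Each unit has a definable activation whose difference quotients lie in $[c_0,1]$ for some $c_0>0$. Examples are the identity, leaky ReLU and $c_0t+(1-c_0)\log(1+e^t)$.

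Induction over the layers gives (A1) with $\Lambda=c_0^{-J}$. The *tied encoder*, which undoes the layers using $W_i^T$ and $\sigma_i^{-1}$, gives (A2). Ordinary ReLU is also covered if $\Phi$ is restricted to the weights satisfying (A1) for a prescribed $\Lambda$, and the encoders can invert these decoders.

Write
$$M_\phi=D_\phi(\mathbb R^r),\qquad \Phi^*=\{\phi:M_\phi=M^*\},\qquad B=\max_\phi\|D_\phi(0)\|.$$
The relation $M_\phi=M_{\phi'}$ is definable and closed (Appendix A.1). By (F2), we may therefore regard the family $\mathcal F=\{M_\phi:\phi\in\Phi\}$ as a definable set, with $\pi(\phi)=M_\phi$ continuous and definable. Its dimension counts the degrees of freedom of the manifold after all redundancy in the weights is removed.

## 5 THEORETICAL ANALYSIS

We begin with a condition on the clean data. It adds to incoherence one parameter, which measures only the nonlinear part of a competing decoder's deviation.

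**Definition 2.** (Incoherence and bending) Let $X$ have $m$ columns $x_j\in M^*$, and put $\Delta(\phi)=\frac1m\sum_j\operatorname{dist}(x_j,M_\phi)$.

- $X$ has *latent incoherence* $\mu$ if $D_\phi^{-1}(X)$ has rank $r$ and incoherence $\mu$ for every $\phi\in\Phi^*$.
- A *tilt* is a map $G(z)=D_{\phi'}(Tz)+Nz$, where $\phi'\in\Phi^*$, the matrix $T$ has spectral norm at most 1, and the columns of $N$ are orthogonal to $\operatorname{span}M^*$.
- $X$ has *bending* $\chi\ge0$ at scale $a>0$ if for every $\phi\in\Phi$ some tilt $G$ satisfies
$$\|D_\phi(z)-G(z)\|\le\chi\,(1+\|z\|/a)\,\Delta(\phi)\quad\text{for all }z.\tag{3}$$

**Theorem 2.** (Explicit recovery condition) Assume (A1) and (A2). Let $I$ index $m$ columns of the form $h_j=x_j+\eta_j$ with $x_j\in M^*$, and let the other $k=n-m$ columns be arbitrary. Suppose $X=[x_j]_{j\in I}$ has latent incoherence $\mu$, and bending $\chi$ at a scale $a\ge2\Lambda(B+\|H_I\|_F/\sqrt m)$. If

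$$\lambda>\lambda_0:=\tfrac32\Lambda(1+4\chi)\sqrt{\mu r/m}\qquad\text{and}\qquad\lambda^2k\le\tfrac14,$$

then every global minimizer of (1) satisfies

$$\sum_{j\in I}\|\hat l_j-x_j\|\le\frac{3\lambda}{\lambda-\lambda_0}\sum_{j\in I}\|\eta_j\|.$$

If all $\eta_j=0$, then also $M_{\hat\phi}=M^*$. A valid $\lambda$ exists whenever $\frac km<\frac1{9\Lambda^2(1+4\chi)^2\mu r}$.

The proof is in Appendix A.2. At an optimum, the latent penalty forces the outlier codes to be combinations of inlier codes with small coefficients, however large the outliers are. This bounds what a wrong decoder can gain on them.

**Remark 1.** (The linear case) Theorem 2 contains Theorem 1. Let $W_*$ be an orthonormal basis of the true subspace. Every linear decoder is itself a tilt, since
$$Wz=W_*(W_*^TWz)+(\mathrm{Id}-W_*W_*^T)Wz.$$
Hence $\chi=0$ and $\Lambda=1$, and the constant $9/121$ becomes $1/9$. We have not optimized it. Under the hypotheses of Theorem 1, $\lambda_0\le\frac{9}{22\sqrt{\beta n}}<\frac3{7\sqrt{\beta n}}$, so the value of $\lambda$ used there is valid. The encoder matrix also has row space $M^*$, because it preserves norms on $M^*$.

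**Remark 2.** (A nonlinear example) Let $D_W(z)=\Psi(Wz)$, where $W$ has orthonormal columns and $\Psi$ is a fixed map with the bi-Lipschitz bounds of (A1). Let $x_j=\Psi(W_*\zeta_j)$, and suppose $\omega=\min_{\|u\|=1}\frac1m\sum_j|\langle u,\zeta_j\rangle|$ is positive. If $\alpha$ is the largest principal angle between $W$ and $W_*$, then $\Delta(W)\ge\omega\sin\alpha/\Lambda$. Aligning principal vectors gives an orthogonal $Q$ with $\|W-W_*Q\|\le\sqrt2\sin\alpha$. Thus $\chi=\sqrt2\Lambda a/\omega$ is valid.

When all layers are trained, it is not clear that any finite $\chi$ exists. Our main theorem removes this hypothesis.

**Theorem 3.** (Exact manifold recovery) For every admissible AutoEncoder there is a definable subfamily $\mathcal F_0\subset\mathcal F$ with $\dim\mathcal F_0<\dim\mathcal F$ and the following property. Each $M^*\in\mathcal F\setminus\mathcal F_0$ has finitely many nonempty relatively open subsets, called *patches*, such that for all $p\in(0,1]$ and $R>0$ there are constants $\beta_0>0$ and $C$ for which the statement below holds.

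Let $n\ge1$, $0<\beta\le\beta_0$, $\varepsilon\le R$ and $\lambda=\frac3{7\sqrt{\beta n}}$. Suppose each patch contains at least $pn$ of the clean features, and $\frac1n\sum_j\|x_j\|^4\le R^4$. Then, under every attack in Section 4.1, every global minimizer of (1) satisfies

$$\operatorname{dist}(\hat\phi,\Phi^*)\le C\varepsilon.$$

In particular, **if $\varepsilon=0$ then $M_{\hat\phi}=M^*$**. In that case $\hat l_j=x_j$ for every unpoisoned $j$ with $\|x_j\|\le R(3/\beta)^{1/4}$.

The proof is in Appendix A.3. Its main step shows that a decoder at distance $\delta$ from $\Phi^*$ misses some entire patch by a fixed multiple of $\delta$.

**Remark 3.** The tolerated fraction $\beta_0$ does not depend on $n$ or on the outliers. Suppose the clean features are i.i.d. from any distribution with support $M^*$ and finite fourth moment. By the law of large numbers, the hypotheses on them hold almost surely for all large $n$, with fixed $p$ and $R$. With the tied encoder and no noise, the fixed points of the trained AutoEncoder are then exactly the points of $M^*$. This supplies the reconstruction assumption in the purification results of RVFR (its Theorems 3 and 4), including at unseen test features.

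The weights covered by Theorem 3 always include the nonempty open set $\pi^{-1}(\mathcal F\setminus\overline{\mathcal F_0})$. For analytic networks they have full measure.

**Theorem 4.** (Recovery for almost all weights) In (2), let the activations be real-analytic and let every $W_i$ have more rows than columns. Then $\{\phi:M_\phi\in\mathcal F_0\}$ is a null set for the product of the uniform measures on the weights and biases.

The proof is in Appendix A.4. The last result, proved in Appendix A.5, gives limits on any guarantee for (1).

**Theorem 5.** (Limits of recovery)

(a) There is a network of the form (2) and a manifold $M^*\in\mathcal F$ such that, for every $H$ and $\lambda$, some global minimizer has $M_{\hat\phi}\ne M^*$.

(b) In (2), suppose $W_{J+1}$ has at most $d/2$ columns. Fix $\lambda$, an integer $k\ge1$, and $n-k$ noiseless clean columns with finite latent incoherence. Suppose that for every choice of the other $k$ columns, some global minimizer has range $M^*$ and reproduces the clean columns. Then $r/n\le\lambda^2\le\Lambda^2/k$. In particular, $k/n\le\Lambda^2/r$.

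## 6 CONCLUSIONS

We extended exact recovery by the Robust AutoEncoder from linear subspaces to generic manifolds generated by deep nonlinear decoders, with a constant fraction of adversarial outliers and stability under noise. Like the linear theorem, our results concern global minimizers and assume that the latent dimension is known. The constant $\beta_0$ in Theorem 3 depends on the architecture and the manifold, and our proof does not make it explicit. Quantitative bounds for random deep networks and guarantees for efficient training remain open.

## REFERENCES

Anonymous. RVFR: Robust vertical federated learning via feature subspace recovery. Manuscript under double-blind review.

J. V. Burke and M. C. Ferris. Weak sharp minima in mathematical programming. *SIAM J. Control Optim.*, 31, 1993.

L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

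D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis. Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim.*, 26, 2016.

M. Hardt and A. Moitra. Algorithms and hardness for robust subspace recovery. *COLT*, 2013.

A. D. Ioffe. A Sard theorem for tame set-valued mappings. *J. Math. Anal. Appl.*, 335, 2007. arXiv:math/0607697.

C.-H. Lai, D. Zou, and G. Lerman. Robust subspace recovery layer for unsupervised anomaly detection. *ICLR*, 2020.

G. Lerman and T. Zhang. The sharp phase transition of Tyler's M-estimator for robust subspace recovery. arXiv:2606.06782, 2026.

T. Li et al. Robust autoencoders for collective corruption removal. arXiv:2303.02828, 2023.

J. Liu, C. Xie, S. Koyejo, and B. Li. CoPur: Certifiably robust collaborative inference via feature purification. *NeurIPS*, 2022.

H. Lyu, N. Sha, S. Qin, M. Yan, Y. Xie, and R. Wang. Manifold denoising by nonlinear robust principal component analysis. *NeurIPS*, 2019.

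T. Maunu and G. Lerman. Robust subspace recovery with adversarial outliers. arXiv:1904.03275, 2019.

H. Xu, C. Caramanis, and S. Sanghavi. Robust PCA via outlier pursuit. *IEEE Trans. Inf. Theory*, 58(5), 2012.

C. Zhou and R. C. Paffenroth. Anomaly detection with robust deep autoencoders. *KDD*, 2017.

Q. Zhu, M. Xue, S. Li, R. Bai, and Y. Mao. SMT-guided low-rank defense against data poisoning in vertical federated learning. arXiv:2612.38117, 2026.

## A APPENDIX

### A.1 Basic Properties

Assumption (A1) has three consequences.

**(B1)** Each $M_\phi$ is closed. A nearest point to $x$ on $M_\phi$ is within $2\|x-D_\phi(0)\|$ of $D_\phi(0)$, so its code has norm at most $2\Lambda(\|x\|+B)$. Hence $\operatorname{dist}(x,M_\phi)$ is continuous in $(x,\phi)$, and the relation $M_\phi=M_{\phi'}$ is closed.

**(B2)** If $M_\phi\subseteq M_{\phi'}$, then $M_\phi=M_{\phi'}$. Indeed, $D_{\phi'}^{-1}\circ D_\phi$ is a bi-Lipschitz map of $\mathbb R^r$ into itself. Its image is closed, and is open by invariance of domain.

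**(B3)** The map $(\phi,x)\mapsto D_\phi^{-1}(x)$ is continuous on $\Phi^*\times M^*$. Indeed, if $x=D_\phi(z)$ and $x'=D_{\phi'}(z')$, then
$$\|z-z'\|\le\Lambda\|x-x'\|+\Lambda K(1+\|z\|)\|\phi-\phi'\|.$$

For $Z=[z_1,\dots,z_n]\in\mathbb R^{r\times n}$, define

$$f(\phi,Z)=\|Z\|_*+\lambda\sum_{j=1}^n\|h_j-D_\phi(z_j)\|.$$

This function attains its minimum, since it is continuous and coercive in $Z$, and $\Phi$ is compact.

**Lemma 1.** Every minimizer of (1) gives a minimizer $(\phi,\mathcal E_\psi(L))$ of $f$. Every minimizer $(\phi,Z)$ of $f$ gives a minimizer of (1) with $L=D_\phi(Z)$ and decoder range $M_\phi$.

*Proof.* Writing $Z$ as a sum of one-row matrices shows that $\|Z\|_*\le\|Z\|_{2,1}$. So a feasible point of (1) has value at least $f(\phi,\mathcal E_\psi(L))$.

Conversely, given $(\phi,Z)$, choose an orthogonal $Q$ such that $QZ$ has orthogonal rows. By (A2), we can use the decoder $D_\phi(Q^T\cdot)$ and an encoder that inverts it. Then $L=D_\phi(Z)$ is feasible with code $QZ$, and its value is $f(\phi,Z)$. □

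**Lemma 2.** Let $(\phi,Z)$ minimize $f$. Let $Z=U\Sigma V^T$ be its thin SVD, and let $v_j^T$ be the rows of $V$.

(i) For all $j$, we have $\|v_j\|\le\lambda$ and $\|z_j\|\le2\Lambda(\|h_j\|+B)$.

(ii) Partition the columns into $I$ and $O$ with $\lambda^2|O|\le1/4$. Then $Z_O=Z_IA$ for a matrix $A$ with spectral norm at most $1/\sqrt3$ and row norms at most $2\lambda/3$.

*Proof.* We may assume $Z\ne0$.

(i) Replace $z_j$ by $z_j-\tau Uv_j$ with $\tau>0$. The columns stay in the range of $U$. The nuclear norm is differentiable at the full-row-rank matrix $U^TZ$, with gradient $V^T$. So $f$ changes by at most $-\tau\|v_j\|^2+\lambda\tau\|v_j\|+o(\tau)$. Optimality gives $\|v_j\|\le\lambda$.

Replacing $z_j$ by $0$ does not increase the nuclear norm. Therefore $\|h_j-D_\phi(z_j)\|\le\|h_j-D_\phi(0)\|$, and
$$\|z_j\|\le\Lambda\|D_\phi(z_j)-D_\phi(0)\|\le2\Lambda(\|h_j\|+B).$$

(ii) Let $V_I$ and $V_O$ be the row blocks of $V$. By (i), $\|V_O\|\le1/2$. Hence $V_I^TV_I=\mathrm{Id}-V_O^TV_O\succeq\frac34\mathrm{Id}$. Put $A=V_I(V_I^TV_I)^{-1}V_O^T$. Then $Z_IA=Z_O$ and $\|A\|\le\frac2{\sqrt3}\cdot\frac12$. Each row of $A$ has norm at most $\lambda\cdot\frac43\cdot\frac12$. □

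### A.2 Proof of Theorem 2

By Lemma 1, it suffices to consider a minimizer $(\phi,Z)$ of $f$. Let $O$ be the complement of $I$, and put

$$\ell=\mu r/m,\qquad e_j=\|x_j-D_\phi(z_j)\|\ \ (j\in I),\qquad S=\sum_{j\in I}e_j\ge m\Delta(\phi).$$

Leverages sum to $r$, so $\ell\ge1/m$. The two conditions on $\lambda$ then give $k<m/9$. Lemma 2 gives $\|Z_I\|_F\le a\sqrt m$ and $\|Z_O\|_F\le a\sqrt{m/3}$.

Take a tilt $G(z)=D_{\phi'}(Tz)+Nz$ satisfying (3), and set $g_j=\|D_\phi(z_j)-G(z_j)\|$. Then

$$\|g_I\|_2\le\frac{2\chi S}{\sqrt m},\qquad\sum_{j\in I}g_j\le2\chi S,\qquad\|g_O\|_2\le\frac{\chi S}{m}\Big(\sqrt k+\sqrt{m/3}\Big)\le\frac{\chi S}{\sqrt m}.\tag{4}$$

We compare $(\phi,Z)$ with $(\phi',Z')$, where $Z'_I=D_{\phi'}^{-1}(X)$ and $Z'_O=TZ_O$.

*The latent penalty.* Let $Z'=U'\Sigma'V'^T$ be the thin SVD. For $j\in I$,
$$\|v'_j\|^2=z_j'^T(Z'Z'^T)^{-1}z'_j\le z_j'^T(Z'_IZ_I'^T)^{-1}z'_j\le\ell.$$
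Since $Nz_j$ is orthogonal to $\operatorname{span}M^*$,
$$\|z'_j-Tz_j\|\le\Lambda\|x_j-D_{\phi'}(Tz_j)\|\le\Lambda\|x_j-G(z_j)\|\le\Lambda(e_j+g_j).$$
Using $\|TZ\|_*\le\|Z\|_*$, we obtain

$$\|Z'\|_*=\langle U'V'^T,TZ\rangle+\sum_{j\in I}\langle U'v'_j,z'_j-Tz_j\rangle\le\|Z\|_*+\Lambda\sqrt\ell\,(1+2\chi)S.\tag{5}$$

*The outlier loss.* Let $\Pi$ project onto $(\operatorname{span}M^*)^\perp$. For $j\in I$,
$$Nz_j=\Pi\big(D_\phi(z_j)-x_j\big)+\Pi\big(G(z_j)-D_\phi(z_j)\big).$$
Substitute this into $NZ_O=NZ_IA$, with $A$ from Lemma 2. Bound the first part using the row norms of $A$, and the second using its spectral norm. This gives
$$\|NZ_O\|_F\le\tfrac23\lambda S+\tfrac1{\sqrt3}\|g_I\|_2.$$
By (4), the loss on $O$ therefore increases by at most

$$\lambda\sum_{j\in O}(g_j+\|Nz_j\|)\le\tfrac12\big(\|g_O\|_2+\|NZ_O\|_F\big)\le\tfrac13\lambda S+2\chi\Lambda\sqrt\ell\,S.\tag{6}$$

The last step uses $1/\sqrt m\le\Lambda\sqrt\ell$.

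*The inlier loss.* Put $\bar\eta=\sum_{j\in I}\|\eta_j\|$. The old loss on $I$ is at least $\lambda(S-\bar\eta)$, and the new loss is $\lambda\bar\eta$.

Adding the three changes gives
$$0\le f(\phi',Z')-f(\phi,Z)\le-\tfrac23(\lambda-\lambda_0)S+2\lambda\bar\eta,$$
which is the claimed error bound.

If $\bar\eta=0$, then $S=0$ and $\Delta(\phi)=0$, so $D_\phi=G$ by (3). The identities $x_j=G(z_j)$ give $NZ_I=0$ and $TZ_I=Z'_I$. Since $Z'_I$ has rank $r$, the matrix $T$ is invertible and $N=0$. Thus $M_\phi=M_{\phi'}=M^*$. □

### A.3 Proof of Theorem 3

We first show that a manifold cannot move without sweeping out volume. This lets us treat decoders with kinks.

**Lemma 3.** Let $\phi(\tau)$, $0\le\tau\le\tau_0$, be a Lipschitz path in $\Phi$, and put $Y(\tau,z)=D_{\phi(\tau)}(z)$. If the derivative of $Y$ has rank at most $r$ almost everywhere, then $M_{\phi(\tau_1)}=M_{\phi(0)}$ for all small $\tau_1>0$.

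*Proof.* The map $Y$ is locally Lipschitz. By the area formula, its image has zero $(r+1)$-dimensional Hausdorff measure.

Let $\xi:\mathbb R^d\to\mathbb R^r$ be a Lipschitz extension of $D_{\phi(0)}^{-1}$. By (A1), for small $\tau_1$ we have
$$\|\xi(Y(\tau,z))-z\|\le\frac{1+\|z\|}{4\sqrt r}\qquad\text{for all }z\text{ and }0\le\tau\le\tau_1.\tag{7}$$
Put $\delta(x)=\operatorname{dist}(x,M_{\phi(\tau_1)})$. Since $(\xi,\delta)$ is Lipschitz, the image of $(\xi,\delta)\circ Y$ is a null set in $\mathbb R^{r+1}$. We claim that this image contains the open set
$$\Omega=\{(\zeta,y):0<y<\delta(Y(0,\zeta))\}.$$

Fix $(\zeta,y)\in\Omega$. On the box $[0,\tau_1]\times[-b,b]^r$, consider the $r+1$ continuous functions
$$u_i=\xi_i(Y)-\zeta_i\quad(1\le i\le r),\qquad u_0=y-\delta(Y)-(1-\tau/\tau_1)\|\xi(Y)-\zeta\|.$$
For large $b$, (7) shows that $u_i>0$ on the face $z_i=b$ and $u_i<0$ on the face $z_i=-b$. On the face $\tau=\tau_1$, we have $u_0=y>0$. The function $z\mapsto\delta(Y(0,z))$ is 1-Lipschitz, so on the face $\tau=0$,
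$$u_0=y-\delta(Y(0,z))-\|z-\zeta\|\le y-\delta(Y(0,\zeta))<0.$$
By the Poincaré–Miranda theorem, the functions have a common zero. At that point $\xi(Y)=\zeta$ and $\delta(Y)=y$, which proves the claim.

An open null set is empty. Hence $\delta$ vanishes on $M_{\phi(0)}$, and (B2) completes the proof. □

Let $q=\dim\mathcal F$, and decompose $\mathcal F$ into cells. For $q\ge1$, fix a $q$-dimensional cell and a definable homeomorphism $\gamma$ from $\mathbb R^q$ onto it. By (F1), there is a definable $s:\mathbb R^q\to\Phi$ with $\pi\circ s=\gamma$. Put $\Gamma(t,z)=D_{s(t)}(z)$, and let $\mathcal U$ be the open set of points near which $\Gamma$ is $C^1$. Define the linear space

$$\mathcal K_t=\{v\in\mathbb R^q:\ \partial_t\Gamma(t,z)v\in\operatorname{range}\partial_z\Gamma(t,z)\text{ whenever }(t,z)\in\mathcal U\}.$$

Call $t$ *good* if the following hold.

1. The map $s$ is $C^1$ near $t$, and $\{z:(t,z)\notin\mathcal U\}$ has dimension less than $r$.
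2. The point $\gamma(t)$ is in the interior of its cell relative to $\mathcal F$.
3. The point $t$ is a regular value of $F(\phi)=\{t':\gamma(t')=\pi(\phi)\}$, where $F$ is empty outside $\Phi$.
4. $\mathcal K_t=\{0\}$.

**Lemma 4.** The points that are not good form a definable set of dimension less than $q$.

*Proof.* All four conditions are definable. Condition 1 fails on a set of dimension less than $q$, by generic smoothness and the fiber dimension rule in (F1). Where condition 2 fails, $\gamma(t)$ lies in $\overline{\mathcal A}\setminus\mathcal A$, with $\mathcal A$ the complement of the cell in $\mathcal F$. This set has dimension less than $q$. The graph of $F$ is closed, so (F3) handles condition 3.

Suppose condition 4 fails on a set of dimension $q$. By (F1), there is an open ball on which condition 1 holds and which carries a continuous unit vector field $v(t)\in\mathcal K_t$. Peano's theorem gives a $C^1$ curve in this ball with $\dot t(\tau)=v(t(\tau))$.

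The path $s(t(\tau))$ is Lipschitz on a short interval. By condition 1 and Fubini's theorem, $(t(\tau),z)\in\mathcal U$ for almost all $(\tau,z)$. At these points the derivative of $(\tau,z)\mapsto\Gamma(t(\tau),z)$ has rank at most $r$, because $\dot t\in\mathcal K_t$. Lemma 3 gives $\gamma(t(\tau))=\gamma(t(0))$ for small $\tau$. This contradicts the injectivity of $\gamma$, since $\dot t(0)\ne0$. □

Define $\mathcal F_0$ as the union of the cells of dimension less than $q$ and, for each $q$-dimensional cell, the points $\gamma(t)$ with $t$ not good. For $q=0$, put $\mathcal F_0=\emptyset$, which has dimension $-\infty$. In either case $\dim\mathcal F_0<q$.

**Lemma 5.** For each $M^*\in\mathcal F\setminus\mathcal F_0$, there are $\kappa>0$ and finitely many patches with the following properties.

(i) For every $\phi\in\Phi$, some patch satisfies $\operatorname{dist}(x,M_\phi)\ge\kappa\operatorname{dist}(\phi,\Phi^*)$ at all its points $x$.

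(ii) For every $\phi\in\Phi^*$ and unit vector $u\in\mathbb R^r$, some patch satisfies $\langle u,D_\phi^{-1}(x)\rangle\ge1/2$ at all its points $x$.

*Proof.* *Step 1: decoders near $\Phi^*$.* We prove (i) on a relatively open neighborhood $\mathcal N$ of $\Phi^*$ in $\Phi$. If $q=0$, then $\mathcal F$ is finite, so $\Phi^*$ is open and we take $\mathcal N=\Phi^*$.

Otherwise $M^*=\gamma(t)$ for a good $t$. For $(t,z)\in\mathcal U$, let $\Pi_z$ project onto $(\operatorname{range}\partial_z\Gamma(t,z))^\perp$. By condition 4, the maps $\Pi_z\partial_t\Gamma(t,z)$ have trivial common kernel, and so do finitely many of them. Hence there are points $\zeta_1,\dots,\zeta_w$ and $c>0$ such that the maps $A_i=\Pi_{\zeta_i}\partial_t\Gamma(t,\zeta_i)$ satisfy
$$\max_i\|A_iv\|\ge2c\|v\|\quad\text{for all }v.$$

Let $(t',z)$ be close to $(t,\zeta_i)$. Put $x=\Gamma(t,z)$, and let $\Gamma(t',z')$ be a nearest point to $x$ on $M_{s(t')}$. Then
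$$\|z'-z\|\le\Lambda\|\Gamma(t',z')-\Gamma(t',z)\|\le2\Lambda\|x-\Gamma(t',z)\|=O(\|t'-t\|).$$
Since $\Gamma$ is $C^1$ near $(t,\zeta_i)$,
$$\Pi_{\zeta_i}\big(\Gamma(t',z')-x\big)=A_i(t'-t)+o(\|t'-t\|)\qquad\text{as }(t',z)\to(t,\zeta_i).$$
So there are a neighborhood $\mathcal V$ of $t$ and patches $P_i\ni\Gamma(t,\zeta_i)$ such that each $t'\in\mathcal V$ has an index $i$ with
$$\operatorname{dist}(x,M_{s(t')})\ge c\|t'-t\|\quad\text{for all }x\in P_i.\tag{8}$$

By condition 2 and continuity of $\pi$, every $\phi$ in some neighborhood $\mathcal N$ of $\Phi^*$ has $M_\phi=M_{s(t')}$ for a unique $t'\in\mathcal V$. The set $\Phi^*=F^{-1}(t)$ is compact. By condition 3 and (F3), we can therefore shrink $\mathcal N$ so that $\operatorname{dist}(\phi,\Phi^*)\le c'\|t'-t\|$ on $\mathcal N$, with one constant $c'$. Together with (8), this proves (i) on $\mathcal N$.

*Step 2: the remaining decoders.* Let $\phi\in\Phi\setminus\mathcal N$. By (B2), some $x\in M^*$ lies outside $M_\phi$. By (B1), the distance stays above a positive constant on a patch around $x$, for all parameters near $\phi$. Finitely many such parameter neighborhoods cover the compact set $\Phi\setminus\mathcal N$. Add their patches. Since $\operatorname{dist}(\phi,\Phi^*)$ is bounded, (i) follows after decreasing $\kappa$.

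*Step 3: latent directions.* Given $\phi\in\Phi^*$ and a unit vector $u$, the point $x=D_\phi(u)$ has $\langle u,D_\phi^{-1}(x)\rangle=1$. By (B3), this inner product is at least $1/2$ on a patch around $x$, for all nearby pairs $(\phi,u)$. The set of pairs is compact, so finitely many further patches give (ii). □

*Proof of Theorem 3.* Use the patches of Lemma 5, and assume $\beta\le3p/8$. Put $\rho=R(3/\beta)^{1/4}$. Let $I$ consist of the unpoisoned indices with $\|x_j\|\le\rho$, and let $m=|I|$ and $k=n-m$.

By Markov's inequality, $k\le\frac43\beta n\le pn/2$. Hence $m\ge n/2$, every patch contains at least $pn/2$ features indexed by $I$, and $\lambda^2k\le12/49<1/4$.

*Bending.* Lemma 5(i) gives
$$\Delta(\phi)\ge\tfrac12p\kappa\operatorname{dist}(\phi,\Phi^*).\tag{9}$$
Since $\|H_I\|_F/\sqrt m\le\sqrt2R+\varepsilon\le3R$, the scale $a=1+2\Lambda(B+3R)$ is allowed. For each $\phi$, take the tilt $G=D_{\phi'}$ with $\phi'$ a nearest point of $\Phi^*$. By (A1) and (9), inequality (3) holds with $\chi=2Ka/(p\kappa)$.

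*Incoherence.* Let $Z=D_\phi^{-1}([x_j]_{j\in I})$ with $\phi\in\Phi^*$. Lemma 5(ii) gives $ZZ^T\succeq\frac{pn}8\mathrm{Id}$. Each column has norm at most $\Lambda(\rho+B)$. So we may take
$$\frac{\mu r}{m}=\frac{8\Lambda^2(\rho+B)^2}{pn}.$$

*Conclusion.* It follows that $\lambda_0\sqrt n\le C_1(1+\beta^{-1/4})$, with $C_1$ independent of $n$, $\beta$ and the data. On the other hand, $\lambda\sqrt n=\frac37\beta^{-1/2}$. Hence there is $\beta_0\in(0,3p/8]$ such that $\lambda\ge2\lambda_0$ for all $\beta\le\beta_0$.

Theorem 2 now gives
$$\Delta(\hat\phi)\le\frac1m\sum_{j\in I}\|\hat l_j-x_j\|\le6\varepsilon.$$
By (9), all the claims hold with $C=12/(p\kappa)$. □

### A.4 Proof of Theorem 4

We may assume $q\ge1$. Let $\widetilde\Phi\supseteq\Phi$ be the parameter set obtained by removing the norm bounds on any biases. It is a product of Euclidean spaces and Stiefel manifolds of strictly tall matrices, so it is a connected analytic manifold.

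For $\phi\in\widetilde\Phi$ and a tangent vector $v$ at $\phi$, the *normal velocity* of $v$ at $z$ is the component of $\partial_\phi D_\phi(z)v$ orthogonal to $\operatorname{range}\partial_zD_\phi(z)$. Let $\nu(\phi)$ be the rank of the linear map sending $v$ to its normal velocities at all $z$. Let $\nu_{\max}$ be the largest value of $\nu$.

At a parameter attaining $\nu_{\max}$, finitely many $z$ already give that rank. The normal velocities at these points are analytic in $\phi$, because $\partial_zD_\phi$ always has rank $r$. By connectedness, $\nu=\nu_{\max}$ on a dense open set. Also, for a good $t$, conditions 1 and 4 give $\nu(s(t))\ge q$. Thus $\nu_{\max}\ge q$.

Suppose the definable set $\pi^{-1}(\mathcal F_0)$ has positive measure. Then it contains a nonempty open subset of $\widetilde\Phi$. Shrink this subset so that $\nu=\nu_{\max}$ on it and $\pi$ is $C^1$ of constant rank $j$. Then $j\le\dim\mathcal F_0<q$.

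By the constant rank theorem, each $v\in\ker d\pi_\phi$ is tangent to a curve $\phi(\tau)$ along which $M_{\phi(\tau)}$ is constant. Each curve $D_{\phi(\tau)}(z)$ then stays in the smooth manifold $M_\phi$, so $v$ has zero normal velocity at every $z$. Therefore $\nu_{\max}\le j<q$, a contradiction. □

### A.5 Proof of Theorem 5

(a) Take $r=1$, $d\ge2$, no biases, and one hidden layer with two units:
$$D_{U,w}(z)=U\big(w_1z,\ \sigma(w_2z)\big)^T,\qquad\sigma(t)=\max\{t,(t-1)/2\}.$$
Here $w$ is a unit vector and $U$ has two orthonormal columns. Let $M^*=\mathbb Re$ for a unit vector $e$. This line is a decoder range, with $w=(1,0)$.

Suppose a minimizer of $f$ has range $M^*$ and codes $z_j$. Its reconstructions are $\zeta_je$ with $|\zeta_j|\le|z_j|$, since the decoder is 1-Lipschitz and fixes the origin.

Take $w=(\cos\alpha,\sin\alpha)$ with $0<\alpha<\pi/2$ so small that $|\zeta_j|\sin\alpha\le1$ for all $j$. Choose $U$ with $Uw=e$. Since $\sigma(t)=t$ for $t\ge-1$, we have $D_{U,w}(\zeta_j)=\zeta_je$. So this decoder, with codes $\zeta_j$, also minimizes $f$. Its range bends at $z=-1/\sin\alpha$ and is not $M^*$. Lemma 1 transfers this minimizer to (1).

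(b) The code matrix of a minimizer as in the statement has rank $r$. Lemma 2(i) gives $r=\sum_j\|v_j\|^2\le n\lambda^2$.

For the upper bound, take a decoder in $\Phi^*$ and replace its last weight matrix by one whose range is orthogonal to the original range. Call the result $D_\phi$. Then
$$\operatorname{dist}(D_\phi(z),M^*)\ge\|D_\phi(z)\|\ge\|z\|/\Lambda-B.$$
Place all $k$ outliers at $D_\phi(z)$. Compare a minimizer with range $M^*$ against the decoder $D_\phi$, using code $z$ on the outliers and code $0$ elsewhere. This gives
$$\lambda k\big(\|z\|/\Lambda-B\big)\le\min f\le\sqrt k\,\|z\|+\lambda\sum_{j\text{ clean}}(\|x_j\|+B).$$
Letting $\|z\|\to\infty$ yields $\lambda\sqrt k\le\Lambda$. □
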